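# Neural Collapse at Every Output Scale: Landscape, Convergence, and Sharp Rates in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse is the rigid geometry that the last-layer features of a classifier acquire late in training. Its first property, NC1, says that features of the same class merge. Wu and Mondelli proved NC1 for noisy gradient flow on a three-layer mean-field network, assuming an output scale $\gamma$ that grows with the sample size. We remove this assumption. For every $\gamma>0$ and small enough regularization $\beta^{-1}$, *every* non-zero stationary point has within-class variability $O(\beta^{-2})$ relative to the second moment of the features, whatever its loss. Moreover, every local minimum is global. The flow always converges, and its limit is collapsed. For the centered NC1 ratio, this holds for almost every dataset and all $\gamma$ outside a discrete set. The rate $\beta^{-2}$ is sharp. The limit is a global minimizer once $\gamma$ exceeds a threshold that need not grow with the sample size, and for every $\gamma$ if the activation saturates. For separable data, ordinary gradient flow gives test error and test-time NC1 of order $1/n$, up to logarithms.

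## 1 Introduction

Papyan et al. (2020) observed that training a classifier past zero error produces a simple geometry, which they called neural collapse. The features concentrate at their class means (**NC1**), the means form a regular frame (**NC2**), and the classifier aligns with them (**NC3**). Most explanations use the unconstrained features model (UFM), in which the features are optimized directly (Mixon et al., 2022; Fang et al., 2021). The inputs play no role in that model, so it cannot say how collapse depends on the data.

Wu and Mondelli (2025), henceforth [WM], study a model that keeps the inputs: a two-layer mean-field network followed by a linear layer. They show that approximately stationary points *with small loss* satisfy NC1. To reach small loss, they multiply the output by a factor $\gamma$ of order at least $n^{3/2}$, so that the $n$ samples are fitted close to initialization. They conclude that $NC1\le\delta$ when the inverse regularization satisfies $\beta\gtrsim\delta^{-3}$, at all late times outside a set of finite measure. Their analysis leaves open what happens at ordinary output scales, whether the flow converges, and whether its limit is optimal.

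We address these questions for the same network, initialization and dynamics.

- First, we classify the stationary points for every $\gamma>0$ and all $\beta$ above an explicit threshold. All of them are collapsed at rate $\beta^{-2}$, with no hypothesis on the loss. The global minimizer is unique up to rotation, and every other stationary point is a strict saddle. The rate, and the exponential dependence of the threshold on $1/\gamma$, cannot be improved.
- Next, we prove that the flow converges, and that collapse holds at all late times with no lower bound on $\gamma$ (Theorem 4.8). We give two conditions under which it converges exponentially fast to a global minimizer.
- Finally, for separable data and constant $\gamma$, we obtain test error and test-time NC1 of order $\widetilde O(1/n)$. The bound of [WM] on the test error is $\widetilde O(n^{-1/2})$, and it concerns a two-stage algorithm.

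## 2 Related work

**Neural collapse with and without inputs.** The UFM has a benign landscape (Zhu et al., 2021; Zhou et al., 2022). Our descent direction at rank-deficient points adapts the one used in those works. Beyond the UFM, Jacot et al. (2025) prove collapse for wide networks ending in several linear layers, using an initial kernel phase and balancedness. Hong and Ling (2024) determine when shallow networks can realize collapse. Súkeník et al. (2025) treat global optima of very deep ResNets and transformers. Min et al. (2025) analyze gradient flow for shallow ReLU networks on orthogonally separable data. For the model considered here, the strongest results we know of are those of [WM], whose statements we number as in the arXiv version.

**Mean-field Langevin dynamics.** For two layers, the free energy is convex and the dynamics converges globally (Mei et al., 2018; Hu et al., 2021). We use the proximal Gibbs measure of Nitanda et al. (2022) and Chizat (2022). A trainable third layer destroys convexity. Existing three-layer results assume convergence of the trajectory (Pham and Nguyen, 2021) or modify the dynamics (Kim and Suzuki, 2024).

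Several of our tools have precedents. Eliminating the outer weights gives an adaptive kernel, as in Takakura and Suzuki (2024), Rubin et al. (2024) and Lauditi et al. (2025). Our reduction of a gradient inequality to finitely many moments is in the spirit of Monmarché and Reygner (2025) and Monmarché (2026). Our short-time estimate is a version of the lazy-training comparison of Chizat et al. (2019). We also use the conservation law between adjacent linear layers (Du et al., 2018), whose stationary form is Lemma 4.5 of [WM].

## 3 Problem setting

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $W^+$ for the pseudoinverse, and $\mathbf 1_k$ for the all-ones vector. The standard Gaussian measures on $\mathbb R^d$ and $\mathbb R^{p+d}$ are $\nu_0$ and $\pi_0$. Relative entropy is $\mathrm{KL}$, and $\mathcal W_2$ is the Wasserstein distance.

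**Three-layer networks.** Let $\rho$ be a law of $\theta=(a,u)\in\mathbb R^p\times\mathbb R^d$ with finite second moment, and let $W\in\mathbb R^{p\times q}$. The features and the predictor are
$$h_\rho(x)=\mathbb E_\rho[a\,\sigma(u^\top x)],\qquad f(x)=\gamma W^\top h_\rho(x),\qquad \gamma>0 .$$

**Balanced classification.** There are $q\ge2$ classes with $m$ samples each, $n=qm$, and $p\ge q$. The inputs are $X=[x_1,\dots,x_n]$ and the labels $y_i$ are one-hot. We absorb a factor $n^{-1/2}$ into the data matrices:
$$\phi(u)=\frac{\sigma(X^\top u)}{\sqrt n},\qquad H=H_\rho=\mathbb E_\rho[a\,\phi(u)^\top],\qquad Y=\frac{[y_1,\dots,y_n]}{\sqrt n}.$$
Thus $YY^\top=I_q/q$. To each point $(\rho,W)$ we associate
$$F=\gamma W^\top H,\qquad R=Y-F,\qquad \Lambda=\beta\gamma R,\qquad M=W\Lambda. \tag{1}$$
The loss is $\mathcal L=\frac12\|R\|^2$, and the free energy is
$$\mathcal E(\rho,W)=\beta\mathcal L+\tfrac12\|W\|^2+\mathrm{KL}(\rho\|\pi_0).$$
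Up to an additive constant, this is $\beta$ times the free energy of [WM] with their choice $\lambda_W=\lambda_\rho=\beta^{-1}$. It is invariant under the *rotations* $(a,W)\mapsto(Oa,OW)$, where $O$ is orthogonal.

**Neural collapse metrics.** Let $\Pi=qY^\top Y$ and $J=\mathbf 1_n\mathbf 1_n^\top/n$. These are the projections onto class-wise constant vectors and onto constant vectors. Define
$$NC1(H)=\frac{\|H(I-\Pi)\|^2}{\|H(I-J)\|^2},\qquad NC1_0(H)=\frac{\|H(I-\Pi)\|^2}{\|H\|^2}.$$
The first is the metric of [WM], and the second is its uncentered version. We set each to $1$ when its denominator vanishes. Both are then upper semicontinuous, with values in $[0,1]$.

## 4 Within-class variability collapse at every scale

### 4.1 NC1 at all stationary points

The following assumption is in force throughout.

**Assumption 1.**

- (A1) The flow starts from $\rho_0=\pi_0$ and $W_0$ with $W_0^\top W_0=I_q$.
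- (A2) $\|x_i\|\le1$ for all $i$.
- (A3) $\sigma$ and its first three derivatives are bounded by $1$.
- (A4) $K=\mathbb E_{\nu_0}[\phi\phi^\top]$ has smallest eigenvalue $\kappa>0$.

These conditions are all present in [WM]. The bound $1$ in (A3) is a normalization, because a constant factor can be moved from $\sigma$ to $\gamma$. Note that $\|\phi\|\le1$, that $\phi$ is $1$-Lipschitz, and that $\kappa\le1/n$.

For $M\in\mathbb R^{p\times n}$, let $\pi_M$ be the probability measure proportional to $e^{a^\top M\phi(u)}\pi_0$. With the notation (1), the squared gradient norm of $\mathcal E$ is
$$\mathcal I(\rho,W)=\|W-H\Lambda^\top\|^2+\mathbb E_\rho\|\nabla\log(\rho/\pi_M)\|^2 .$$

**Definition 4.1.** The point $(\rho,W)$ is *stationary* if $\mathcal I(\rho,W)=0$, that is, if $\rho=\pi_M$ and $W=H\Lambda^\top$.

Our bounds involve the constants
$$B=\frac{\sqrt q}{\gamma\kappa},\qquad s_*^2=\frac1{2\gamma\sqrt q},\qquad \beta_1=\frac{4qB}{\kappa},\qquad \beta_2=2Be^{B/4}.$$
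The first result is proved in Appendix B.1.

**Theorem 4.2.** *Let $\gamma,\beta>0$, and let $(\rho,W)$ be stationary. Then $\|W\|^2\le B$. Suppose in addition that $\beta\ge\beta_2$ or that $\mathcal L\le 1/(8q)$. Then every non-zero singular value of $W$ is at least $s_*$, and*
$$\big\|H-\gamma^{-1}(W^+)^\top Y\big\|\le\frac{2B}{\beta}\,\|H\|. \tag{2}$$

*Proof sketch.* Consider a singular direction of $W$ with singular value $s$. Stationarity bounds the features in that direction both by $s$ and by $1/(\gamma s\sqrt q)$. Multiplying the two bounds controls $H$ independently of $\beta$. This controls the normalizing constant of $\pi_M$, so the learned kernel dominates $e^{-B/2}K$. The residual is therefore $O(\beta^{-1})$ in every direction that $W$ uses, and the features vanish in all other directions. ∎

Put $\eta(W)=\operatorname{Tr}\big(W^+W(I-\mathbf 1_q\mathbf 1_q^\top/q)\big)$. This is at least $\operatorname{rank}W-1$. It vanishes only if all columns of $W$ are equal.

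**Corollary 4.3.** *Under the hypotheses for (2), if $W\neq0$, then*
$$NC1_0(H)\le\frac{4B^2}{\beta^2},\qquad NC1(H)\le\frac{16q^2B^2}{\kappa\,\eta(W)\,\beta^2}.$$

The next theorem, proved in Appendix B.2, identifies the stationary points.

**Theorem 4.4.** *Let $\gamma>0$ and $\beta\ge\beta_1$.*

1. *The global minimizers of $\mathcal E$ are exactly the stationary points with $\mathcal L\le1/(8q)$. They have $\operatorname{rank}W=q$ and form a single orbit under rotations.*
2. *If also $\beta\ge\beta_2$, then every other stationary point has $\operatorname{rank}W<q$ and $\mathcal L\ge1/(2q)$. It is a strict saddle: $\mathcal E$ has negative second derivative along some displacement of $(\rho,W)$.*

*Proof sketch.* Use $Q=(W^\top W)^{-1/2}$ and $F$ as coordinates. Weight decay is convex in $Q$, the loss is convex in $F$, and the features are bilinear in $(Q,F)$. At a stationary point the bilinear term has coefficient $M/\gamma$, which is bounded uniformly in $\beta$. For $\beta\ge\beta_1$, the two convex terms absorb it. ∎

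**Sharpness.** The following result is proved in Appendix B.3.

**Proposition 4.5.**

1. *There are a dataset, an activation and $c>0$ such that $\mathcal E$ has a non-global local minimizer whenever $\beta_1\le\beta\le\gamma^{-1}e^{c/\gamma}$.*
2. *If $YK^{-1}(I-\Pi)\ne0$ and $\gamma$ is large enough, the global minimizers satisfy $\liminf_{\beta\to\infty}\beta^2NC1(H)>0$.*
3. *If $YK^{-1}Y^\top$ is not a multiple of $I_q$ and $\gamma$ is large enough, they satisfy $\liminf_{\beta\to\infty}\sigma_{\max}(W)/\sigma_{\min}(W)>1$.*

By (2), the class means approach the columns of $\gamma^{-1}(W^+)^\top$. In case 3, they neither form an orthogonal frame of equal norms nor align with $W$. So these forms of NC2 and NC3 cannot be added to our conclusions.

### 4.2 Achieving NC1 via gradient flow

Let $V_t(\theta)=\gamma a^\top W_tR_t\phi(u)$. The dynamics of [WM] is
$$dW_t=(\gamma H_tR_t^\top-\beta^{-1}W_t)\,dt,\qquad d\theta_t=(\nabla V_t(\theta_t)-\beta^{-1}\theta_t)\,dt+\sqrt{2/\beta}\,d\mathbf B_t, \tag{3}$$
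where $\rho_t$ is the law of $\theta_t$. Like [WM], we use the standard calculus for such flows (Ambrosio et al., 2008). The law $\rho_t$ solves the continuity equation with velocity $-\beta^{-1}\nabla\log(\rho_t/\pi_{M_t})$, and the chain rule holds for the entropy. With $\ell_t=\beta^{-1}\int_0^t\sqrt{\mathcal I_s}\,ds$, this gives
$$\dot{\mathcal E}_t=-\beta^{-1}\mathcal I_t,\qquad \max\{\mathcal W_2(\rho_t,\rho_s),\|W_t-W_s\|\}\le|\ell_t-\ell_s|. \tag{4}$$
The results of this subsection are proved in Appendix C.

**Lemma 4.6.** *For all $\gamma,\beta>0$, the flow (3) converges to a stationary point. If $\beta\ge\beta_1$ and the limit has $\mathcal L\le1/(8q)$, then the limit is a global minimizer and the convergence is exponential.*

The centered ratio can be large at a stationary point that predicts almost the same vector for every input. The following condition rules out such points, except at isolated values of $\gamma$.

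**Assumption 2.** The vector $YK^{-1}\mathbf 1_n$ is not a multiple of $\mathbf 1_q$.

**Lemma 4.7.** *If $d,n\ge3$, the matrices $X$ that satisfy (A4) and violate Assumption 2 form a Lebesgue null set.*

We can now state the main result.

**Theorem 4.8.**

1. *For every $\gamma>0$ there is $\beta_0$ such that, for all $\beta\ge\beta_0$,*
$$\limsup_{t\to\infty}NC1_0(H_t)\le4B^2\beta^{-2}.$$
2. *Under Assumption 2, there is a set $\Gamma\subset(0,\infty)$ with finitely many points in each interval $[\gamma_1,\infty)$, $\gamma_1>0$, that has the following property. For every $\gamma\notin\Gamma$ there are $C$ and $\beta_0$ such that, for all $\beta\ge\beta_0$,*
$$\limsup_{t\to\infty}NC1(H_t)\le C\beta^{-2}.$$

*Proof sketch.* The loss drops by a fixed amount at the start of training, which excludes the limit $W=0$. Lemma 4.6 and Corollary 4.3 then give part 1. For part 2, only limits of rank one need attention. If $\eta(W)\to0$ along such points as $\beta\to\infty$, then $\gamma$ must solve an analytic equation. Assumption 2 makes that equation non-trivial. ∎

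For global optimality, it is enough to fit the labels to *constant* accuracy. Let $b\ge1$ be any number for which some $g:\mathbb R^d\to\mathbb R^q$ satisfies
$$\mathbb E_{\nu_0}\|g\|^2\le b^2,\qquad \big\|\mathbb E_{\nu_0}[g\,\phi^\top]-Y\big\|\le\frac1{16\sqrt q}. \tag{5}$$
The choice $g=YK^{-1}\phi$ always allows $b=\kappa^{-1/2}$. For separable data and the sigmoid, $b$ can be taken independent of $n$ and $d$ (Appendix D).

**Theorem 4.9.** *Let $\beta\ge\beta_1$, and suppose that one of the following holds.*

- *(a) $\gamma\ge C_*\,pq^2b^3$ for a suitable absolute constant $C_*$, and $\beta\ge24q^2$.*
- *(b) $\gamma>0$ is arbitrary and $\beta$ is large enough. The inputs are pairwise linearly independent. For some $z_0>0$, the activation takes two different constant values on $(-\infty,-z_0]$ and $[z_0,\infty)$.*

*Then the flow converges exponentially fast to a global minimizer of $\mathcal E$, and*
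$$\limsup_{t\to\infty}NC1(H_t)\le\frac{32qB^2}{\kappa\beta^2}.$$

**Comparison with earlier work.** Theorem 4.8 and Corollary 4.9 of [WM] require $\gamma$ to be at least of order $\sqrt n/\kappa\ge n^{3/2}$. Our Theorem 4.8 has no lower bound on $\gamma$, and it does not need the flow to fit the data. It has no exceptional times. It also reaches $NC1\le\delta$ with $\beta=O(\delta^{-1/2})$ in place of $O(\delta^{-3})$.

In their regime, [WM] show that the loss is eventually $O(\beta^{-1})$. For large $\beta$, Lemma 4.6 and Corollary 4.3 therefore give the conclusion of Theorem 4.9 throughout that regime as well, without Assumption 2.

## 5 Within-class variability collapse on test data

**Problem setting.** We use the separability condition of [WM], with the separating vectors normalized.

**Assumption 3.** The activation is the sigmoid. The $m$ inputs of class $k$ are drawn independently from a law $\mathcal D_k$ on the unit ball, and (A4) holds almost surely. There are $\tau>0$ and unit vectors $\hat u_1,\dots,\hat u_q$ such that $\hat u_k^\top x\ge\tau$ on the support of $\mathcal D_k$, and $\hat u_k^\top x\le-\tau$ on the supports of the other classes.

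**Test error analysis.** Let $(x,y)$ be a fresh sample from a uniformly chosen class, and let $\mathrm{err}_{\rm test}$ be the probability of misclassifying it. Define
$$NC1_{\rm test}=\frac{\mathbb E\|h_\rho(x)-\mathbb E[h_\rho(x)\mid y]\|^2}{\mathbb E\|h_\rho(x)-\mathbb Eh_\rho(x)\|^2}.$$

**Theorem 5.1.** *Under Assumption 3, there is $\gamma_0=\gamma_0(p,q,\tau)$ with the following property. Let $\gamma\ge\gamma_0$ and $\beta=n\ge24q^2$. With probability at least $1-\delta$, the limit of (3) satisfies*
$$\max\{\mathrm{err}_{\rm test},\,NC1_{\rm test},\,NC1(H)\}\le C\,\frac{(\log n)^{11}\log(2/\delta)}{n},$$
*where $C$ depends only on $p,q,\tau,\gamma$.*

The proof is in Appendix D. No constant depends on $d$ or $\kappa$. By comparison, Theorem 5.3 of [WM] takes $\gamma=1$, but it first minimizes a truncated free energy with $W$ frozen.

## 6 Conclusions

In this model, within-class collapse follows from stationarity and weak regularization. It does not require a small loss or a large output scale, and its exact order is $\beta^{-2}$.

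Two questions remain open. For the sigmoid or $\tanh$ at small $\gamma$, we prove that the limit is collapsed, but we do not exclude that it is a strict saddle. Also, our convergence statements are asymptotic, and we do not bound the time needed to approach the limit.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model. *PNAS*, 2021.
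- W. Hong, S. Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832, 2024.
- K. Hu, Z. Ren, D. Šiška, Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. IHP Probab. Stat.*, 2021.
- A. Jacot, P. Súkeník, Z. Wang, M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. *ICLR*, 2025.
- J. Kim, T. Suzuki. Transformers learn nonlinear features in context. *ICML*, 2024.
- C. Lauditi, B. Bordelon, C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. arXiv:2502.07998, 2025.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
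- H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. *NeurIPS*, 2025.
- D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. *Sampl. Theory Signal Process. Data Anal.*, 2022.
- P. Monmarché. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574, 2026.
- P. Monmarché, J. Reygner. Local convergence rates for Wasserstein gradient flows and McKean–Vlasov equations with multiple stationary solutions. *Probab. Theory Relat. Fields*, 2025.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- H. T. Pham, P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. *ICLR*, 2021.
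- N. Rubin, I. Seroussi, Z. Ringel. Grokking as a first order phase transition in two layer networks. *ICLR*, 2024.
- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. *NeurIPS*, 2025.
- S. Takakura, T. Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. *ICML*, 2024.
- [WM] D. Wu, M. Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. *ICML*, 2025. arXiv:2501.19104.
- J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss. *ICML*, 2022.
- Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

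## A Technical lemmas

For an arbitrary $M\in\mathbb R^{p\times n}$, define
$$\psi(M)=\log\mathbb E_{\pi_0}e^{a^\top M\phi}=\log\mathbb E_{\nu_0}e^{\|M\phi\|^2/2},\qquad \nu_M=e^{\|M\phi\|^2/2-\psi(M)}\nu_0,\qquad K_M=\mathbb E_{\nu_M}[\phi\phi^\top].$$
Under $\pi_M$, the variable $u$ has law $\nu_M$, and $a$ given $u$ has law $\mathcal N(M\phi(u),I_p)$. For every $\rho$,
$$\mathrm{KL}(\rho\|\pi_M)=\mathrm{KL}(\rho\|\pi_0)-\langle M,H_\rho\rangle+\psi(M). \tag{6}$$

**Lemma A.1.**

1. *$H_{\pi_M}=\nabla\psi(M)=MK_M$, and $e^{-\psi(M)}K\preceq K_M\preceq I$.*
2. *$\kappa\|M\|^2\le2\psi(M)\le\langle M,\nabla\psi(M)\rangle\le\|M\|^2$.*
3. *The Hessian of $\psi$ is positive definite. The Legendre transform $\psi^*$ is real analytic, with $\nabla\psi^*=(\nabla\psi)^{-1}$ and $\frac12\|H\|^2\le\psi^*(H)\le\frac1{2\kappa}\|H\|^2$.*

*Proof.* Part 1 follows from the description of $\pi_M$, from $\nu_M\ge e^{-\psi(M)}\nu_0$, and from $\|\phi\|\le1$.

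The three inequalities of part 2 follow, in order, from Jensen's inequality, from $\mathrm{KL}(\nu_M\|\nu_0)\ge0$, and from $K_M\preceq I$.

For part 3, $\psi$ is analytic because $\phi$ is bounded. Its Hessian in direction $Z\neq0$ is $\operatorname{Var}_{\pi_M}(a^\top Z\phi)\ge\operatorname{Tr}(ZK_MZ^\top)>0$. Since $\psi$ is also superlinear, $\nabla\psi$ is an analytic diffeomorphism of $\mathbb R^{p\times n}$. The bounds on $\psi^*$ are dual to those on $\psi$. ∎

Define the reduced free energy
$$\mathcal G(W,H)=\tfrac\beta2\|\gamma W^\top H-Y\|^2+\tfrac12\|W\|^2+\psi^*(H).$$
It is analytic and coercive. Put $M'=\nabla\psi^*(H)$, and let $M$ be as in (1). By (6) and differentiation,
$$\mathcal E(\rho,W)=\mathcal G(W,H_\rho)+\mathrm{KL}(\rho\|\pi_{M'}),\qquad \nabla\mathcal G=(W-H\Lambda^\top,\;M'-M). \tag{7}$$
Hence $(W,H)\mapsto(\pi_{M'},W)$ is a bijection from the critical points of $\mathcal G$ to the stationary points of $\mathcal E$. It also matches their global minimizers. In particular, global minimizers of $\mathcal E$ exist and are stationary.

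**Lemma A.2.** *Fix $\gamma$ and $\beta$. On each sublevel set of $\mathcal E$ there is a constant $C$ such that*
$$0\le\mathcal E-\mathcal G\le C\mathcal I,\qquad\|\nabla\mathcal G\|^2\le C\mathcal I.$$

*Proof.* On a sublevel set, $W,H,M,M'$ are bounded. The measure $\nu_M$ is a bounded perturbation of $\nu_0$. The measure $\pi_M$ is the image of $\mathcal N(0,I_p)\otimes\nu_M$ under the Lipschitz map $(a,u)\mapsto(a+M\phi(u),u)$. Log-Sobolev inequalities are stable under bounded perturbations, products and Lipschitz images (Bakry et al., 2014, Chapter 5). Therefore $\mathrm{KL}(\rho\|\pi_M)\le C\mathcal I$.

By (6),
$$\mathrm{KL}(\rho\|\pi_M)=\mathrm{KL}(\rho\|\pi_{M'})+\big[\psi(M)-\psi(M')-\langle\nabla\psi(M'),M-M'\rangle\big].$$
The bracket is at least $c\|M-M'\|^2$, because $\psi$ is strongly convex on bounded sets. Both claims now follow from (7). ∎

## B Proofs for Section 4.1

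### B.1 Proof of Theorem 4.2 and Corollary 4.3

The case $W=0$ is trivial, since then $H=0$. Otherwise, write the singular value decomposition $W=\sum_{i\le r}s_iw_iv_i^\top$ with $s_i>0$. Stationarity gives $H=W\Lambda K_M$ and $W=H\Lambda^\top$. So the columns of $H$ lie in the range of $W$, and
$$v_i^\top\Lambda K_M\Lambda^\top v_i=1,\qquad W^\top W=\beta FR^\top,\qquad\|W\|^2=\langle M,H\rangle. \tag{8}$$

*Step 1: bounds independent of $\beta$.* Put $H_i=H^\top w_i$, $F_i=F^\top v_i=\gamma s_iH_i$ and $Y_i=Y^\top v_i$. The second identity in (8) gives $\langle F_i,Y_i-F_i\rangle>0$. Hence $\|F_i\|\le\|Y_i\|=q^{-1/2}$.

Since $H_i=s_iK_M\Lambda^\top v_i$ and $K_M^2\preceq K_M$, the first identity gives $\|H_i\|\le s_i$. Using $s_i\|H_i\|=\|F_i\|/\gamma$, we get
$$\|H_i\|^2\le\|F_i\|/\gamma\le s_i^2. \tag{9}$$
Sum the left inequality over $i$, and apply Lemma A.1(2) and (8). This yields
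$$\|H\|^2\le\frac{\sqrt q}\gamma,\qquad\|M\|\le\frac{\|H\|}\kappa,\qquad\kappa\|M\|^2\le2\psi(M)\le\|W\|^2\le\frac{\|H\|^2}{\kappa}\le B. \tag{10}$$

*Step 2: non-zero singular values.* If $\beta\ge\beta_2$, then Lemma A.1(1) and (10) give
$$\beta^2\gamma^2K_M\succeq\beta^2\gamma^2\kappa e^{-B/2}I\succeq4q\,I. \tag{11}$$
The first identity in (8) then implies $\|R^\top v_i\|\le1/(2\sqrt q)$. The same bound is immediate if $\mathcal L\le1/(8q)$. In both cases $\|F_i\|\ge1/(2\sqrt q)$, and (9) gives $s_i\ge s_*$. The inequality is strict if $\mathcal L<1/(8q)$.

*Step 3: the features.* Since $H$ lies in the range of $W$, we have $H=\gamma^{-1}(W^+)^\top F$. Write $H=H_c+E$, where $H_c=\gamma^{-1}(W^+)^\top Y$. Then
$$E=-\gamma^{-1}(W^+)^\top R=-\frac1{\beta\gamma^2}\sum_is_i^{-2}w_iw_i^\top M .$$
Therefore
$$\|E\|\le\frac{2\sqrt q}{\beta\gamma}\|M\|\le\frac{2B}\beta\|H\|,$$
which is (2).

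*Step 4: the metrics.* We have $H_c(I-\Pi)=0$, and $H\ne0$ because $W=H\Lambda^\top$. This gives the bound on $NC1_0$. Next,
$$\|H_c(I-J)\|^2=\sum_i\frac{1-(v_i^\top\mathbf 1_q)^2/q}{q\gamma^2s_i^2}\ge\frac{\eta(W)}{q\gamma^2B}.$$
If $\eta(W)=0$, the claim is vacuous. Otherwise, (2) and (10) show that $z=\|E\|/\|H_c(I-J)\|$ satisfies $z^2\le4q^2B^2/(\kappa\eta(W)\beta^2)$. If $z\le\frac12$, then $NC1\le z^2/(1-z)^2\le4z^2$. If $z>\frac12$, then $NC1\le1\le4z^2$. ∎

### B.2 Proof of Theorem 4.4

Call $W$ *regular* if it has rank $q$ and $\sigma_{\min}(W)\ge s_*$. Its polar decomposition is then $W=UQ^{-1}$, with $U^\top U=I_q$ and $0\prec Q\preceq s_*^{-1}I$.

**Lemma B.1.** *Let $(\rho,W)$ be stationary, with $W=UQ^{-1}$ regular. Then $\rho$ minimizes $\mathcal E(\cdot,W)$. If $\beta\ge\beta_1$, then for every $\rho'$ and every regular $W'=UQ'^{-1}$ with the same factor $U$,*
$$\mathcal E(\rho',W')-\mathcal E(\rho,W)\ge\mathrm{KL}(\rho'\|\rho)+\frac{\|Q'-Q\|^2}{8q\gamma^2}.$$

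*Proof.* Let $\Delta$ denote primed minus unprimed quantities. By (6), the entropy term changes by $\mathrm{KL}(\rho'\|\rho)+\langle M,\Delta H\rangle$.

We have $M=UQ^{-1}\Lambda$, $U^\top H=QF/\gamma$ and $U^\top H'=Q'F'/\gamma$. Also $\beta RF^\top=Q^{-2}$, by (8). Expanding $Q'F'-QF$ gives
$$\langle M,\Delta H\rangle=\beta\langle R,\Delta F\rangle+\langle Q^{-3},\Delta Q\rangle+\gamma^{-1}\langle U^\top M,\Delta Q\,\Delta F\rangle .$$
The first term cancels the linear part of $\beta\Delta\mathcal L$. Hence
$$\Delta\mathcal E=\mathrm{KL}(\rho'\|\rho)+\tfrac\beta2\|\Delta F\|^2+A+\gamma^{-1}\langle U^\top M,\Delta Q\,\Delta F\rangle, \tag{12}$$
where $A=\frac12\operatorname{Tr}Q'^{-2}-\frac12\operatorname{Tr}Q^{-2}+\langle Q^{-3},\Delta Q\rangle$. Taking $Q'=Q$ proves the first claim.

Let $(\lambda_i,z_i)$ and $(\lambda_j',z_j')$ be orthonormal eigenpairs of $Q$ and $Q'$. Let $\varphi(\lambda)=\lambda^{-2}/2$, so that $\varphi''\ge3s_*^4$ on $(0,s_*^{-1}]$. Then
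$$A=\sum_{i,j}\big[\varphi(\lambda_j')-\varphi(\lambda_i)-\varphi'(\lambda_i)(\lambda_j'-\lambda_i)\big](z_i^\top z_j')^2\ge\tfrac32s_*^4\|\Delta Q\|^2=\frac{3\|\Delta Q\|^2}{8q\gamma^2}.$$
By (10) and $\beta\ge\beta_1$, the last term of (12) is at most, in absolute value,
$$\frac\beta4\|\Delta F\|^2+\frac{B}{\kappa\beta\gamma^2}\|\Delta Q\|^2\le\frac\beta4\|\Delta F\|^2+\frac{\|\Delta Q\|^2}{4q\gamma^2}.$$
The second claim follows. ∎

*Proof of part 1.* Suppose $Wv=0$ for a unit vector $v$. Then $R^\top v=Y^\top v$, so $\mathcal L\ge1/(2q)$. Together with Theorem 4.2, this shows that stationary points with $\mathcal L\le1/(8q)$ are regular.

Evaluating $\mathcal G$ at $(sU,UY/(\gamma s))$ gives
$$\min\mathcal E\le\min_{s>0}\Big(\frac{qs^2}2+\frac1{2\kappa\gamma^2s^2}\Big)=B\sqrt\kappa. \tag{13}$$
So a global minimizer has $\mathcal L\le\kappa^{3/2}/(4q)<1/(8q)$, and it is regular.

Given two regular stationary points, rotate one so that they have the same factor $U$. Applying Lemma B.1 in both directions shows that they coincide. Thus the regular stationary points form one orbit, which consists of the global minimizers.

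*Proof of part 2.* For $\beta\ge\beta_2$, every stationary point of rank $q$ is regular, by Theorem 4.2. So any non-minimizing stationary point has rank less than $q$, and hence loss at least $1/(2q)$.

Choose unit vectors $v$ and $w$ with $Wv=0$ and $W^\top w=0$. Then $H^\top w=0$ and $M^\top w=0$. By (11), $\mu:=v^\top\Lambda K_M\Lambda^\top v\ge4$. Consider the displacement
$$W\mapsto W+\epsilon\,wv^\top,\qquad a\mapsto a+\epsilon\,wv^\top\Lambda\phi(u).$$
It increases the weight decay term by $\epsilon^2/2$ and the entropy term by $\epsilon^2\mu/2$. It changes $F$ by $\gamma\epsilon^2vv^\top\Lambda K_M$, and hence $\beta\mathcal L$ by $-\epsilon^2\mu+O(\epsilon^4)$. The total change is $\frac12(1-\mu)\epsilon^2+O(\epsilon^4)$, and $1-\mu\le-3$. ∎

### B.3 Proof of Proposition 4.5

*Part 1.* Take $p=q=n=2$, $d=1$, $x_1=1$ and $x_2=-1$. Let $\sigma\not\equiv0$ satisfy (A3) and vanish on $(-\infty,0]$. Then $\phi_1\phi_2=0$, $K=\kappa I$, and
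$$e^{\psi([m_1,m_2])}=\mathbb E_{\nu_0}e^{\|m_1\|^2\phi_1^2/2}+\mathbb E_{\nu_0}e^{\|m_2\|^2\phi_2^2/2}-1. \tag{14}$$
Let $(w_*,h_*)$ minimize
$$G_1(w,h)=\tfrac\beta2(\gamma w^\top h-2^{-1/2})^2+\tfrac12\|w\|^2+\psi^*([h,0]).$$
As in (13), $\min G_1\le1/(\gamma\sqrt{2\kappa})$. For $\beta\ge\beta_1$, this gives $\|w_*\|^2\le\sqrt{2/\kappa}/\gamma$ and $\gamma w_*^\top h_*\ge8^{-1/2}$. Hence $\|h_*\|^2\ge\sqrt\kappa/(12\gamma)$.

Put $M_*=\nabla\psi^*([h_*,0])$. By Lemma A.1, $\psi(M_*)\ge\kappa\|h_*\|^2/2\ge2c/\gamma$, where $c=\kappa^{3/2}/48$. So $\beta\le\gamma^{-1}e^{c/\gamma}$ implies $\beta^2\gamma^2<e^{\psi(M_*)}/\kappa$.

By (14), $\psi^*([h_1,h_2])$ is even in $h_2$, and its Hessian in $h_2$ at $[h_*,0]$ is $\kappa^{-1}e^{\psi(M_*)}I$. Near that point, therefore,
$$\psi^*([h_1,h_2])\ge\psi^*([h_1,0])+\tfrac12\beta^2\gamma^2\|h_2\|^2.$$
Dropping the off-diagonal terms of the loss, we obtain
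$$\mathcal G([w_1,w_2],[h_1,h_2])\ge G_1(w_1,h_1)+\frac\beta4-\frac{\beta\gamma}{\sqrt2}\|w_2\|\|h_2\|+\frac{\|w_2\|^2+\beta^2\gamma^2\|h_2\|^2}2\ge\min G_1+\frac\beta4 .$$
Equality holds at $([w_*,0],[h_*,0])$. By (7), $(\pi_{M_*},[w_*,0])$ is a local minimizer of $\mathcal E$. It has rank one, so it is not global.

*Parts 2 and 3.* At a global minimizer, put $S=W^\top W$. From $H=MK_M$ and (8),
$$\beta\gamma^2SR=FK_M^{-1},\qquad\gamma^2S^2=FK_M^{-1}F^\top. \tag{15}$$
By (10), $\|M\|^2\le B/\kappa$. So $K_M\to K$ as $\gamma\to\infty$, uniformly in $\beta$. By (13), $F\to Y$ as $\beta\to\infty$. The second identity in (15) now proves part 3.

The first identity, together with $\|W\|^2\le B$ and $F(I-\Pi)=-R(I-\Pi)$, gives
$$\|H(I-\Pi)\|\ge\frac{\|R(I-\Pi)\|}{\gamma\sqrt B}\ge\frac{\|FK_M^{-1}(I-\Pi)\|}{\beta\gamma^3B^{3/2}}.$$
Since $\|H\|^2\le\sqrt q/\gamma$, part 2 follows. ∎

## C Proofs for Section 4.2

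### C.1 Proof of Lemma 4.6

The free energy decreases, so $z_t=(W_t,H_t)$ and $\mathrm{KL}(\rho_t\|\pi_0)$ are bounded. Hence so are the second moments of $\rho_t$. A coupling gives
$$\|H_\rho-H_{\rho'}\|\le\big(1+(\mathbb E_{\rho'}\|a\|^2)^{1/2}\big)\mathcal W_2(\rho,\rho'). \tag{16}$$
By (4), it follows that $\|z_t-z_s\|\le C|\ell_t-\ell_s|$.

Since $\mathcal I_t$ is integrable, there are times $t_k\to\infty$ with $\mathcal I_{t_k}\to0$ and $z_{t_k}\to z_*$. By Lemma A.2, $\nabla\mathcal G(z_*)=0$, and $e_t:=\mathcal E_t-\mathcal G(z_*)$ decreases to $0$. If $e_t$ reaches $0$, the flow is constant from then on. So assume $0<e_t\le1$.

The function $\mathcal G$ is analytic. By the gradient inequality of Łojasiewicz (1963), there are $\vartheta\in[\frac12,1)$ and a ball around $z_*$ on which
$$|\mathcal G-\mathcal G(z_*)|^\vartheta\le C\|\nabla\mathcal G\|.$$
While $z_t$ is in this ball, Lemma A.2 gives $e_t\le C\mathcal I_t^{1/(2\vartheta)}+C\mathcal I_t$. Treating $\mathcal I_t\le1$ and $\mathcal I_t>1$ separately, we get $e_t^\vartheta\le C\sqrt{\mathcal I_t}$. By (4),
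$$\dot\ell_t\le-C\,\frac{d}{dt}e_t^{1-\vartheta}.$$
So the length travelled inside the ball after time $t_k$ is at most $Ce_{t_k}^{1-\vartheta}$. For large $k$, this is too short to leave the ball. Hence $\ell_\infty<\infty$ and the flow converges. Since $\mathcal E-\mathcal G\to0$ along $t_k$, (7) and Pinsker's inequality identify the limit as the stationary point associated with $z_*$.

Now suppose that $\beta\ge\beta_1$ and that the limit has $\mathcal L\le1/(8q)$. By Theorem 4.4, it is a global minimizer. By (13) and Step 2 of B.1, its last layer $UQ^{-1}$ has $\sigma_{\min}>s_*$.

Consider the linear space $\mathcal S=\{(UT,H):T=T^\top\}$. Apply Lemma B.1 with $\rho'=\pi_{\nabla\psi^*(H')}$. As in Lemma A.2, $\mathrm{KL}(\rho'\|\rho)\ge c\|H'-H\|^2$ locally. So $\mathcal G|_{\mathcal S}$ grows quadratically at $z_*$, and its Hessian there is positive definite. Therefore $\mathcal G-\mathcal G(z_*)\le C\|\nabla\mathcal G\|^2$ on $\mathcal S$ near $z_*$.

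By the polar decomposition, every point near $z_*$ is carried into $\mathcal S$ by a rotation near the identity. Both sides of the last inequality are rotation invariant, so we may take $\vartheta=\frac12$. Then $\dot e_t\le-ce_t$ and $\ell_\infty-\ell_t\le C\sqrt{e_t}$ for large $t$. ∎

### C.2 Proof of Lemma 4.7

Let $\mathcal U\subset\mathbb R^{d\times n}$ be the set of matrices with pairwise linearly independent columns. It is open and has full measure. It is connected, because its complement is algebraic of codimension $d-1\ge2$. On $\mathcal U$, each entry of $K$ is the integral of a fixed bounded function against a non-degenerate Gaussian density in one or two variables. So $K$ and $w(X)=\operatorname{adj}(K)\mathbf 1_n$ are analytic on $\mathcal U$.

Suppose the set in the lemma has positive measure. Then the $q$ class sums of $w(X)$ agree on all of $\mathcal U$. Exchanging two inputs from different classes shows that the corresponding entries of $w$ are equal. Hence all entries of $w$ are equal. So the row sums of $K$ agree wherever $\det K\ne0$. That set is dense by analyticity, so they agree for every $X$.

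Take $x_1=x$ and $x_2=\dots=x_n=x'$, and equate the first two row sums. Add the same equation with $x$ and $x'$ exchanged. The result is
$$(n-2)\,\mathbb E_{\nu_0}\big(\sigma(u^\top x)-\sigma(u^\top x')\big)^2=0.$$
Taking $x'=0$ shows that $\sigma$ is constant, which contradicts (A4). ∎

### C.3 The initial phase

Let $\phi'$ be the Jacobian of $\phi$. Put $G=\phi'\phi'^\top$, $\Theta=K+\mathbb E_{\nu_0}G$ and $K_t=\mathbb E_{\rho_t}[\phi\phi^\top]$. For $Z\in\mathbb R^{q\times n}$, define
$$\mathcal K_t(Z)=ZH_t^\top H_t+W_t^\top W_tZK_t+\mathbb E_{\rho_t}\big[W_t^\top aa^\top W_tZ\,G(u)\big].$$
Each of the three terms is a positive semidefinite operator.

**Lemma C.1.** *Let $\beta\ge q$. On any fixed interval $[0,T]$,*
$$\dot R_t=-\gamma^2\mathcal K_t(R_t)+O(\beta^{-1}),\qquad\mathcal E_t=\beta\mathcal L_t+O(1),$$
*with constants independent of $\beta$. For $t\le1$ and an absolute constant $C$,*
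$$\|R_t-Ye^{-\gamma^2t\Theta}\|\le Cp\,(\gamma^2t^{3/2}+\gamma t/\beta),\qquad\mathcal E_t\le\beta\mathcal L_t+q+1+Cp\gamma t. \tag{17}$$

*Proof.* We have $\mathcal E_0=(\beta+q)/2\le\beta$. So $\|R_t\|\le\sqrt2$, and $\ell_t\le\sqrt t$ by (4) and Cauchy–Schwarz.

Let $\chi(u)=\phi+\phi'u-\Delta\phi$, where $\Delta$ now denotes the Laplacian, and put $N_t=\mathbb E_{\rho_t}[a\chi^\top]$. Since $|\chi_i|\le(2+|u^\top x_i|)/\sqrt n$, (4) and (16) give
$$\|N_t\|\le(\sqrt p+\ell_t)(3+\ell_t),\qquad\|H_t\|\le(1+\sqrt p)\ell_t,\qquad\|W_t-W_0\|\le\ell_t .$$
Itô's formula gives
$$\dot R_t=-\gamma^2\mathcal K_t(R_t)+\gamma\beta^{-1}W_t^\top(H_t+N_t). \tag{18}$$
The velocity of $\rho_t$ is $\nabla V_t-\beta^{-1}\nabla\log(\rho_t/\pi_0)$. Dropping a non-positive term and integrating by parts, we find
$$\frac d{dt}\mathrm{KL}(\rho_t\|\pi_0)\le\mathbb E_{\rho_t}[\theta^\top\nabla V_t-\Delta V_t]=\gamma\langle W_tR_t,N_t\rangle.$$
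These estimates prove every claim except the first bound in (17).

For that bound, let $t\le1$, and couple $(a,u)\sim\rho_t$ optimally with $(a',u')\sim\pi_0$. In operator norm, both $\phi\phi^\top$ and $G$ are bounded by $1$ and $2$-Lipschitz. By Cauchy–Schwarz,
$$\|K_t-K\|_{op}\le2\ell_t,\qquad\mathbb E\|aa^\top-a'a'^\top\|_{op}\le3\sqrt p\,\ell_t,\qquad\mathbb E\big[\|a'\|^2\|G(u)-G(u')\|_{op}\big]\le4p\,\ell_t .$$
Since $\mathcal K_0(Z)=Z\Theta$, it follows that $\|\mathcal K_t(Z)-Z\Theta\|\le Cp\sqrt t\,\|Z\|$. Apply Duhamel's formula to (18), using $R_0=Y$ and $\Theta\succeq0$. ∎

### C.4 Proof of Theorem 4.8

*Part 1.* Fix $t\in(0,1]$ so small that $e^{-\gamma^2\kappa t}+Cp\gamma^2t^{3/2}<1$. By (17), $\mathcal E_t<\beta/2$ for all large $\beta$. Every point with $W=0$ has $\mathcal E\ge\beta/2$, so the limit of the flow has $W\ne0$. The claim follows from Corollary 4.3 and upper semicontinuity.

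*Part 2.* It suffices to bound $\eta(W)$ away from zero over all non-zero stationary points, uniformly in large $\beta$. If the rank is at least two, then $\eta(W)\ge1$.

Let $\psi_1$ be the function $\psi$ for $p=1$. For $c\in\mathbb R$, put $\xi(c)=\nabla\psi_1^*(c\mathbf 1_n)$. Define
$$\Gamma=\Big\{\big(nq\,c^3\,\mathbf 1_n^\top\xi(c)\big)^{-1/2}:\ c>0,\ Y\xi(c)\in\mathbb R\mathbf 1_q\Big\}.$$
The map $\xi$ is analytic on $\mathbb R$, with $\xi(0)=0$ and $\xi'(0)=K^{-1}\mathbf 1_n$. By Assumption 2, the condition $Y\xi(c)\in\mathbb R\mathbf 1_q$ has finitely many solutions in each bounded interval. By strict convexity of $\psi_1^*$, the function $\mathbf 1_n^\top\xi(c)$ is positive and increasing for $c>0$. Hence $\Gamma\cap[\gamma_1,\infty)$ is finite for each $\gamma_1>0$.

Consider a stationary point with $W=swv^\top$ of rank one. Then $M=w\xi^\top$ for some $\xi\in\mathbb R^n$, and $H=wh^\top$ with $h=\nabla\psi_1(\xi)$. The relations $M=W\Lambda$, $W=H\Lambda^\top$ and (8) become
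$$\xi=\beta\gamma s\,(Y^\top v-\gamma sh),\qquad sv=\beta\gamma\,(Yh-\gamma s\|h\|^2v),\qquad s^2=\xi^\top h. \tag{19}$$
The second equation gives $Yh\in\mathbb Rv$. The first then gives $Y\xi\in\mathbb Rv$.

Suppose that $\eta(W)\to0$ along a sequence of such points with $\beta\to\infty$. After changing the signs of $v$ and $w$, we have $v\to\mathbf 1_q/\sqrt q$. By Theorem 4.2 and (10), $s\in[s_*,\sqrt B]$ and $\xi$ is bounded, so both converge along a subsequence.

In the limit, (19) gives $h=c\mathbf 1_n$ with $c=1/(\gamma s\sqrt{nq})$. Therefore $\xi=\xi(c)$, $Y\xi(c)\in\mathbb R\mathbf 1_q$ and $s^2=c\,\mathbf 1_n^\top\xi(c)$. Eliminating $s$ shows that $\gamma\in\Gamma$. ∎

### C.5 Proof of Theorem 4.9

In each case we show, without using $\beta\ge\beta_1$, that
$$\mathcal E_t\le\beta/(8q)\quad\text{for some }t. \tag{20}$$
The limit then has $\mathcal L\le1/(8q)$ and $\eta(W)=q-1\ge q/2$. Lemma 4.6 and Corollary 4.3 finish the proof.

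*Case (a).* Let $s=64qb^2$. By (5), Cauchy–Schwarz and $K\preceq\Theta$,
$$\|Ye^{-s\Theta}\|\le\frac1{16\sqrt q}+b\,\|K^{1/2}e^{-s\Theta}\|_{op}\le\frac1{16\sqrt q}+\frac b{2\sqrt s}=\frac1{8\sqrt q}.$$
Take $t=s/\gamma^2$. If $C_*$ is large enough, then $t\le1$ and $2Cps^{3/2}/\gamma\le1/(8\sqrt q)$. So (17) gives $\|R_t\|\le1/(4\sqrt q)$ and $\mathcal E_t\le\beta/(32q)+q+2$. This implies (20) when $\beta\ge24q^2$.

*Case (b).* The map $\phi$ is locally constant on the open set $\Omega=\{u:|u^\top x_i|>z_0\text{ for all }i\}$. Given $i$, choose $u$ orthogonal to $x_i$ and to no other input. For large $L$, the two points $Lu\pm2z_0x_i/\|x_i\|^2$ lie in $\Omega$, and their images under $\phi$ differ exactly in coordinate $i$. Hence $\phi(\Omega)$ spans $\mathbb R^n$, and
$$\mathbb E_{\nu_0}[\phi\phi^\top1_\Omega]\succeq2\omega I\quad\text{for some }\omega>0.$$

Fix $T=\log(16q)/(\gamma\omega)^2$. Let $(\bar a_t,\bar u_t)$ solve the equation for $\theta_t$ in (3) with $V=0$, using the same initial point and Brownian motion. Let $\mathcal A$ be the event that $\bar u_t\in\Omega$ for all $t\le T$. As $\beta\to\infty$, the probability of $\{u_0\in\Omega\}\setminus\mathcal A$ tends to zero.

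On $\mathcal A$ we have $u_t=\bar u_t$ for $t\le T$, because $\nabla_uV_t=0$ on $\Omega$. On this event, therefore, $\phi(u_t)=\phi(u_0)$, and $a_t-\bar a_t$ is a deterministic function of $u_0$. The vector $\bar a_t$ is standard Gaussian and independent of the path $\bar u$. So for large $\beta$ and all $t\le T$,
$$K_t\succeq\omega I,\qquad\mathbb E[a_ta_t^\top]\succeq\mathbb P(\mathcal A)\,I\succeq\omega I .$$

By Itô's formula, $P_t=W_tW_t^\top-\mathbb E[a_ta_t^\top]+I$ satisfies $\dot P_t=-2P_t/\beta$, with $P_0=W_0W_0^\top$. Consequently,
$$W_0^\top W_tW_t^\top W_0\succeq(\omega-1+e^{-2t/\beta})\,I_q .$$
For large $\beta$, this gives $\sigma_{\min}(W_t)^2\ge\omega/2$. Hence $\langle Z,\mathcal K_t(Z)\rangle\ge\omega^2\|Z\|^2/2$ on $[0,T]$.

Lemma C.1 now yields $\|R_T\|^2\le1/(16q)+O(\beta^{-1})$ and $\mathcal E_T\le\beta/(32q)+O(1)$. This implies (20) for large $\beta$. ∎

## D Proof of Theorem 5.1

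*Step 1: approximating the labels.* As in [WM], we use one smoothed neuron per class. Let $\mu_k=\mathcal N(L\hat u_k,I_d)$. The sigmoid satisfies $\sigma(z)\le e^z$ and $1-\sigma(z)\le e^{-z}$. So every $(x,y)$ in the support satisfies
$$\big|\mathbb E_{\mu_k}\sigma(u^\top x)-y[k]\big|\le2e^{-L\tau}. \tag{21}$$
Take $L=\log(32q)/\tau$ and $g_k=d\mu_k/d\nu_0$. Then (5) holds with $b^2=qe^{L^2}$.

Set $\gamma_0=C_*pq^2b^3$. By (20) and Lemma 4.6, the flow converges to a stationary point $(\rho,W)$ with $\mathcal L\le1/(8q)$. As shown in B.2, such a $W$ is regular, for any $\beta$.

*Step 2: complexity of the limit.* Now take $L=(\log\beta)/\tau$. With $e_k$ the standard basis of $\mathbb R^q$, put
$$\rho'=\frac1q\sum_k\mathcal N\big(q\gamma^{-1}(W^+)^\top e_k,\,I_p\big)\otimes\mu_k .$$
The $k$-th output of $(\rho',W)$ is $\mathbb E_{\mu_k}\sigma(u^\top x)$. So (21) gives $\beta\mathcal L(\rho',W)\le2q/\beta\le1$. By the first claim of Lemma B.1 and convexity of relative entropy,
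$$\beta\mathcal L(\rho,W)+\mathrm{KL}(\rho\|\pi_0)\le D:=1+\frac{q^{5/2}}\gamma+\frac{\log^2n}{2\tau^2}.$$
By (6), (8) and (10), $\mathrm{KL}(\rho\|\pi_0)=\|W\|^2-\psi(M)\ge\|W\|^2/2$. Hence $\|W\|^2\le2D$.

By rotation invariance of $\pi_0$, each coordinate of $f$ belongs to the class
$$\mathcal H=\big\{x\mapsto\lambda\,\mathbb E_{\tilde\rho}[a[1]\,\sigma(u^\top x)]:\ |\lambda|\le\gamma\sqrt{2D},\ \mathrm{KL}(\tilde\rho\|\pi_0)\le D\big\},$$
which does not depend on the sample. For a bounded function $Z$ and $z>0$, the Donsker–Varadhan inequality gives
$$z\,\big|\mathbb E_{\tilde\rho}[a[1]Z(u)]\big|\le D+\log\mathbb E_{\nu_0}e^{z^2Z^2/2}.$$
Taking $Z=\sigma(u^\top x)$ and $z=\sqrt{2D}$ shows that the functions in $\mathcal H$ are bounded by $2\gamma D$.

Next take $Z=m^{-1}\sum_{i\le m}\epsilon_i\sigma(u^\top x_i)$, with arbitrary inputs and independent random signs $\epsilon_i$, and take $z^2=m/2$. For each $u$, the variable $Z$ is sub-Gaussian with variance proxy $1/m$, so $\mathbb E_\epsilon e^{mZ^2/4}\le\sqrt2$. By Jensen's inequality, the worst-case Rademacher complexity of $\mathcal H$ satisfies
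$$\mathfrak R_m\le2\gamma\sqrt D\,(D+1)/\sqrt m .$$

*Step 3: test loss.* We use Theorem 1 of Srebro et al. (2010) in the following form. Suppose the squared loss is bounded by $\bar L$ on $\mathcal H$. Then, with probability at least $1-\delta'$ over $m$ independent samples, every function in $\mathcal H$ has risk at most twice its empirical risk plus
$$C\big(\mathfrak R_m^2\log^3m+\bar L\log(1/\delta')/m\big).$$
Apply this to each class and each output coordinate, with $\delta'=\delta/q^2$ and $\bar L=(2\gamma D+1)^2$. Since $\mathcal L\le D/n$ and $D=O(\log^2n)$, we obtain, with probability at least $1-\delta$,
$$\varepsilon:=\mathbb E\|f(x)-y\|^2\le C\,\frac{(\log n)^9\log(2/\delta)}n .$$
A misclassified point has $\|f(x)-y\|^2\ge\frac12$, so $\mathrm{err}_{\rm test}\le2\varepsilon$.

*Step 4: collapse.* For every $x$, the vector $h_\rho(x)=W\Lambda\,\mathbb E_{\nu_M}[\phi(u)\sigma(u^\top x)]$ lies in the range of $W$. So $h_\rho=\gamma^{-1}(W^+)^\top f$ on the whole input space.

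The within-class variance of $f$ is at most $\varepsilon$. If $\varepsilon\le\frac18$, its total variance is at least $(\sqrt{1-1/q}-\sqrt\varepsilon)^2\ge\frac18$. Hence
$$NC1_{\rm test}\le8\varepsilon\,\frac{\sigma_{\max}(W)^2}{\sigma_{\min}(W)^2}\le\frac{16D}{s_*^2}\,\varepsilon,$$
and this bound is trivial if $\varepsilon>\frac18$. The same argument applies to the empirical distribution, with $2D/n$ in place of $\varepsilon$, and it bounds $NC1(H)$. ∎
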